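\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb}

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\par\medskip}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Analysis of the Myopic Policy for\\ Cognitive Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Cognitive Compressive Sensing (CCS), a receiver spends $K$ linear
measurements on a subset of $N$ channels and earns one unit for each idle
channel it identifies. Bagheri and Scaglione's main result is that the expected
immediate reward is maximized by the $M$ channels most likely to be idle, for
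some $M$. We prove this in a few lines, by a coupling that uses only the fact
that the reward is non-increasing in the number of busy channels. They also
state that a greedy search finds $M$ under a monotonicity condition on the
beliefs. That statement fails for $K=6$ and $N=8$. We show that, once its first
comparison is postponed to the end, the search is optimal for every belief
vector, with no condition.
\end{abstract}

\section{Introduction}

A Cognitive Receiver (CR) looks for idle channels in a band that it cannot
afford to observe in full. With $K$ measurements per slot it can inspect $K$
channels one by one. It can also mix a larger number of channels and count on
sparse recovery to separate them, at the risk of learning nothing when too many
are busy. Bagheri and Scaglione \cite{BS} modeled this choice as a restless
bandit, which they named the Cognitive Compressive Sensing (CCS) problem.

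Their main result describes the myopic policy of a CR that collects idle
channels. Among the sets of $M$ channels, the one with the largest idle
probabilities is best, so only $N-K+1$ of the exponentially many actions need
to be compared \cite[Lemma 7, Corollary 1]{BS}. Their argument derives the
expected reward, its marginal increments and the best channel to add to a given
set \cite[Lemmas 3--5]{BS}, and then proceeds by induction on $M$.
Sub-modularity is used afterwards to argue that a greedy search finds the best
$M$ under a condition on the beliefs \cite[Corollary 2]{BS}. We know of no other
proof of these statements. The same authors treat the model at greater length
in \cite{BS2}, which we were unable to consult; all comparisons below are with
\cite{BS}.

The tools we use are classical. Coupling through common uniform variables is
the usual way to prove stochastic dominance \cite[Sec.~1.A]{SS}, and dominance
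is used to rank subsets of bandit arms in \cite{Agarwal}. Our
Lemma~\ref{lem.hazard} is a Bernoulli case of known facts about monotone hazard
rates under convolution \cite{BMP}, \cite[Sec.~1.B]{SS}. Justifying a stopping
rule by a single change of sign is familiar from the odds theorem and its
extensions \cite{Bruss,Tamaki,Derbazi}. These works are cited for credit only,
since everything we need is proved here.

{\bf Contributions}: We obtain the main result of \cite{BS}, in full, by
comparing rewards before taking expectations (Lemma~\ref{lem.order} and
Corollary~\ref{cor.myopic}). The proof uses only the definition of the reward,
with no induction and no formula for expected or marginal rewards. We then
settle the greedy search. Corollary~2 of \cite{BS} is false as stated, because
the first step of the search crosses a jump in the erasure threshold. We
determine exactly when the search fails, and prove that a small change makes it
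optimal for all beliefs (Corollary~\ref{cor.greedy}). Sub-modularity is not
needed.

Section~\ref{sec.model} recalls the model. Section~\ref{sec.tools} gives two
lemmas, which serve only for the greedy search. The myopic policy is derived in
Section~\ref{sec.policy}, and Section~\ref{sec.example} contains the
counterexample.

{\it Notation}: Calligraphic letters are sets, $|\A|$ is the size of $\A$, and
$\ind\{\cdot\}$ is the indicator of an event. The myopic policy involves one
slot at a time, so the time index is omitted.

\section{Problem Formulation}\label{sec.model}

Let $1\le K\le N$. Channel $i$ has state $s_i=0$ if it is idle and $s_i=1$ if
it is busy. An action is a set $\A\subseteq\{1,\ldots,N\}$ with $|\A|\ge K$,
and $S_\A\triangleq\sum_{i\in\A}s_i$ counts its busy channels. The analysis of
the myopic policy in \cite{BS} takes place under the following assumptions.

\begin{assumption}{\it
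The states are independent, with beliefs $\omega_i=\Pr(s_i=0)\in[0,1]$.}
\end{assumption}

\begin{assumption}{\it
An action $\A$ of size $M$ reveals the states of its channels if
$S_\A\le\Gamma_M$, where
\[
\Gamma_K\triangleq K,\qquad
\Gamma_M\triangleq\gamma\triangleq\lceil K/2\rceil-1\quad(M>K).
\]
Otherwise an erasure occurs and nothing is earned.}
\end{assumption}

Each idle channel that is revealed is worth one unit, so the reward is
\begin{equation}\label{eq.reward}
R_\A=(|\A|-S_\A)\,\ind\{S_\A\le\Gamma_{|\A|}\}.
\end{equation}
An {\it optimal myopic action} is one that maximizes $\expect[R_\A]$.

We label the channels so that
\[
\omega_1\ge\omega_2\ge\cdots\ge\omega_N,
\]
breaking ties arbitrarily. For $0\le M\le N$, let
$\A^{(M)}\triangleq\{1,\ldots,M\}$, let $S_M\triangleq s_1+\cdots+s_M$, and set
\[
P_M(k)\triangleq\Pr(S_M=k),\qquad F_M(k)\triangleq\Pr(S_M\le k).
\]
For $M\ge K$ we write $r_M\triangleq\expect[R_{\A^{(M)}}]$.

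\section{Erasure Risk and Marginal Reward}\label{sec.tools}

\subsection{The Erasure Boundary and its Probability}

Consider the reversed hazard rate
\[
h_M(k)\triangleq P_M(k)/F_M(k),\qquad k\ge0.
\]
For $M>K$, the number $h_M(\gamma)$ is the probability that $\A^{(M)}$ is one
busy channel away from an erasure, given that none has occurred. The next lemma
says that this risk cannot fall as channels are added.

\begin{lemma}\label{lem.hazard}{\it
If $\omega_1,\ldots,\omega_L>0$, then for each $k\ge0$ the ratio $h_M(k)$ is
well defined and non-decreasing in $M$ for $0\le M\le L$.}
\end{lemma}
\begin{proof}
We have $F_M(k)\ge\omega_1\cdots\omega_M>0$ and $h_M(0)=1$. Let $k\ge1$, $M<L$
and $\omega=\omega_{M+1}$. Conditioning on $s_{M+1}$ gives
\[
h_{M+1}(k)=\frac{\omega P_M(k)+(1-\omega)P_M(k-1)}
{\omega F_M(k)+(1-\omega)F_M(k-1)},
\]
which is a weighted average of $h_M(k)$ and $h_M(k-1)$. Hence, if $h_M$ is
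non-increasing in $k$, then
\begin{equation}\label{eq.interlace}
h_{M+1}(k+1)\le h_M(k)\le h_{M+1}(k),\qquad k\ge0,
\end{equation}
and in particular $h_{M+1}$ is non-increasing in $k$ too. Since
$h_0=(1,0,0,\ldots)$, induction gives \eqref{eq.interlace} for every $M<L$. Its
second inequality is the claim.
\end{proof}

\subsection{Marginal Reward}

For $K\le M<N$, let $\Delta_M\triangleq r_{M+1}-r_M$.

\begin{lemma}\label{lem.marginal}{\it
For $K<M<N$,
\begin{equation}\label{eq.marginal}
\Delta_M=\omega_{M+1}F_M(\gamma)-(1-\omega_{M+1})(M-\gamma)P_M(\gamma).
\end{equation}}
\end{lemma}
\begin{proof}
Add channel $M+1$ to $\A^{(M)}$. If it is idle and $S_M\le\gamma$, the reward
rises by $1$. If it is busy and $S_M=\gamma$, the reward falls from $M-\gamma$
to $0$. In every other case the reward is unchanged. Since $s_{M+1}$ and $S_M$
are independent, \eqref{eq.marginal} follows.
\end{proof}

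\section{Study of the Myopic CCS Policy}\label{sec.policy}

\subsection{The optimal myopic action}

The next two statements are Lemma~7 and Corollary~1 of \cite{BS}. Their proofs
do not use Section~\ref{sec.tools}.

\begin{lemma}\label{lem.order}{\it
For $K\le M\le N$, every action $\A$ of size $M$ satisfies
$\expect[R_\A]\le r_M$.}
\end{lemma}
\begin{proof}
By \eqref{eq.reward}, an action of size $M$ with $k$ busy channels earns
$g(k)=(M-k)\ind\{k\le\Gamma_M\}$, and $g$ is non-increasing on
$\{0,\ldots,M\}$. Write $\A=\{a_1<\cdots<a_M\}$. Then $a_j\ge j$, so
$\omega_{a_j}\le\omega_j$. With $U_1,\ldots,U_M$ independent and uniform on
$[0,1]$, we therefore have
\[
X\triangleq\sum_{j=1}^M\ind\{U_j>\omega_{a_j}\}\ \ge\
Y\triangleq\sum_{j=1}^M\ind\{U_j>\omega_j\}.
\]
Since $X$ has the law of $S_\A$ and $Y$ has the law of $S_M$, we get
$\expect[R_\A]=\expect[g(X)]\le\expect[g(Y)]=r_M$.
\end{proof}

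\begin{corollary}\label{cor.myopic}{\it
If $M^*$ maximizes $r_M$ over $K\le M\le N$, then $\A^{(M^*)}$ is an optimal
myopic action.}
\end{corollary}
\begin{proof}
Every action $\A$ has $\expect[R_\A]\le r_{|\A|}\le r_{M^*}$.
\end{proof}

The coupling also avoids a gap in the induction of \cite{BS}. There, the
expected reward of a set of size $M+1$ is bounded by $r_M$ plus the marginal
reward of adding channel $M+1$ to some set $\A$ of size $M$. To conclude, one
would need this marginal reward to be largest at $\A=\A^{(M)}$, which need not
be so. For $K=1$ and beliefs $(1,1,0,0)$, adding channel $3$ changes the reward
of $\{1,2\}$ by $-2$ and that of $\{1,4\}$ by $0$.

\subsection{The greedy search}

Assume $K<N$, since otherwise there is only one action. The greedy search of
\cite{BS} starts at $M=K$ and increases $M$ while $M<N$ and $\Delta_M\ge0$.
Corollary~2 of \cite{BS} asserts that it ends at an optimal myopic action
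whenever
\begin{equation}\label{eq.condition}
P_M(\Gamma_M)\ \text{is non-decreasing for}\ K\le M\le N.
\end{equation}
The reason given is that $\Delta_M$ is then non-increasing. For $M>K$ this can
be read off \eqref{eq.marginal}: the first term is non-increasing and, under
\eqref{eq.condition}, the subtracted term is non-decreasing. It does not extend
to $M=K$, where the threshold drops from $K$ to $\gamma$.
Algorithm~\ref{alg.greedy} therefore starts at $K+1$ and considers $\A^{(K)}$
last. With this change, \eqref{eq.condition} can be dropped.

\begin{algorithm}
\caption{The Corrected Greedy Search}\label{alg.greedy}
\begin{algorithmic}[1]
\REQUIRE Sorted beliefs $\omega_1\ge\cdots\ge\omega_N$ and $K<N$
\STATE $M\leftarrow K+1$
\WHILE{$M<N$ and $\Delta_M\ge0$}
\STATE $M\leftarrow M+1$
\ENDWHILE
\STATE $\widehat M\leftarrow M$
\STATE Output $\A^{(\widehat M)}$ if $r_{\widehat M}\ge r_K$, and $\A^{(K)}$
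otherwise
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor.greedy}{\it
For every belief vector, Algorithm~\ref{alg.greedy} outputs an optimal myopic
action. The search of \cite{BS} fails to do so if and only if
\begin{equation}\label{eq.failure}
r_{K+1}<r_K<r_{\widehat M}.
\end{equation}}
\end{corollary}
\begin{proof}
By construction, $r_{K+1}\le\cdots\le r_{\widehat M}$. Suppose that
$\Delta_L>0$ for some $L$ with $\widehat M<L<N$. Then $\omega_{L+1}>0$ by
\eqref{eq.marginal}, so $\omega_1,\ldots,\omega_L>0$ and Lemma~\ref{lem.hazard}
applies. For $K<M\le L$,
\[
\frac{\Delta_M}{F_M(\gamma)}
=\omega_{M+1}-(1-\omega_{M+1})(M-\gamma)\,h_M(\gamma).
\]
This is non-increasing in $M$, because $\omega_{M+1}$ is non-increasing and the
three factors of the subtracted term are non-negative and non-decreasing. Yet
it is negative at $\widehat M$ and positive at $L$, a contradiction. Thus
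$r_{\widehat M}\ge\cdots\ge r_N$. By Corollary~\ref{cor.myopic}, the optimal
expected reward is $\max(r_K,r_{\widehat M})$, which
Algorithm~\ref{alg.greedy} attains.

If $r_{K+1}\ge r_K$, the search of \cite{BS} stops at $\widehat M$, which is
optimal because $r_{\widehat M}\ge r_{K+1}\ge r_K$. If $r_{K+1}<r_K$, it stops
at $K$, which is optimal exactly when $r_K\ge r_{\widehat M}$.
\end{proof}

Each step of Algorithm~\ref{alg.greedy} needs only
$P_M(0),\ldots,P_M(\gamma)$, which can be updated in $O(K)$ arithmetic
operations. Including the sort, the cost is $O(N\log N+K\widehat M)$.

\section{Numerical Example}\label{sec.example}

We show by exact computation that \eqref{eq.condition} does not exclude
\eqref{eq.failure}. Take $K=6$, $N=8$ and $\omega_i=3/4$ for all $i$, so that
$\gamma=2$. These are the stationary beliefs of channels that turn idle with
probability $0.3$ and turn busy with probability $0.1$. Here
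$P_M(k)=\binom{M}{k}3^{M-k}/4^M$, which gives
\[
4^8P_6(6)=16,\qquad 4^8P_7(2)=4^8P_8(2)=20412.
\]
Hence \eqref{eq.condition} holds. It would also hold with $\gamma$ in place of
$\Gamma_K$, since $4^8P_6(2)=19440$. The expected rewards are given by
\begin{align*}
4^8r_6&=4^8\cdot6\cdot\tfrac34=294912,\\
4^8r_7&=7\cdot8748+6\cdot20412+5\cdot20412=285768,\\
4^8r_8&=8\cdot6561+7\cdot17496+6\cdot20412=297432.
\end{align*}
So $r_7<r_6<r_8$. The search of \cite{BS} stops at six channels, while the
optimal action, found by Algorithm~\ref{alg.greedy}, senses all eight.

The tie $P_7(2)=P_8(2)$ plays no role. For a common belief $\omega\in(0,1)$ we
have $P_8(2)/P_7(2)=4\omega/3$. Raising $\omega$ slightly above $3/4$ makes the
sequence in \eqref{eq.condition} strictly increasing, and by continuity it
preserves $r_7<r_6<r_8$.

\section{Conclusion}

The structure of the myopic CCS policy follows from one coupling, because the
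reward of an action of fixed size is non-increasing in its number of busy
channels. Along the sorted channels, the expected reward is unimodal for
$M>K$, whatever the beliefs. A greedy search over that range, followed by one
comparison with the best $K$ channels, is therefore always myopically optimal.
As in \cite{BS}, these results concern the immediate reward, and we make no
claim about optimality over a longer horizon.

\begin{thebibliography}{9}

\bibitem{BS}
S.~Bagheri and A.~Scaglione, ``The cognitive compressive sensing problem,''
arXiv:1401.4237, 2014.

\bibitem{BS2}
S.~Bagheri and A.~Scaglione, ``The restless multi-armed bandit formulation of
the cognitive compressive sensing problem,'' \emph{IEEE Trans. Signal
Process.}, vol.~63, no.~5, pp.~1183--1198, 2015.

\bibitem{SS}
M.~Shaked and J.~G. Shanthikumar, \emph{Stochastic Orders}. New York: Springer,
2007.

\bibitem{Agarwal}
M.~Agarwal, V.~Aggarwal, C.~J. Quinn, and A.~K. Umrawal, ``Stochastic top-$K$
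subset bandits with linear space and non-linear feedback,'' arXiv:1811.11925.

\bibitem{BMP}
R.~E. Barlow, A.~W. Marshall, and F.~Proschan, ``Properties of probability
distributions with monotone hazard rate,'' \emph{Ann. Math. Statist.}, vol.~34,
no.~2, pp.~375--389, 1963.

\bibitem{Bruss}
F.~T. Bruss, ``Sum the odds to one and stop,'' \emph{Ann. Probab.}, vol.~28,
no.~3, pp.~1384--1391, 2000.

\bibitem{Tamaki}
M.~Tamaki, ``Sum the multiplicative odds to one and stop,'' \emph{J. Appl.
Probab.}, vol.~47, pp.~761--777, 2010.

\bibitem{Derbazi}
Z.~Derbazi, ``On a connection between total positivity and Bernoulli stopping
problems,'' arXiv:2411.07103.

\end{thebibliography}

\end{document}
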